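\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{frontmatter}

\title{Singularities of recursive simplex stars on fine grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The c-resistar of Deffuant approximates a hypersurface $M$ of $\R^d$ from points computed on the edges of a cubic grid. It is not always a manifold. This paper determines how often it is singular when $d\geq 3$, $M$ is smooth, closed and connected, and the grid has a small step $\epsilon$ and a uniformly random position and orientation. The singularities originate in particular faces of the grid, called defects. For $2\leq k\leq d-1$, the mean number of $k$-dimensional defects is $(W_k(M)+o(1))\,\epsilon^{k+2-d}$, where $W_k(M)$ is a curvature integral which vanishes only for round spheres. For $d\geq 4$, the mean number of $(d-2)$-dimensional defects thus has a finite limit, and this limit is a M\"obius invariant of $M$. If $M$ is not a round sphere, the probability that the c-resistar is not a manifold is of order $\epsilon$ for $d=3$ and stays away from $0$ for $d=4$. For $d\geq 5$ it tends to $1$, provided that the umbilic points of $M$ have zero area. Finally, a local subdivision of the grid always yields a manifold, with the same order of accuracy and, on average, a proportion $\Oh(\epsilon^3)$ of additional boundary points.
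\end{abstract}

\begin{keyword}
simplex star \sep marching cubes \sep ambiguous face \sep M\"obius invariant \sep lattice points
\end{keyword}

\end{frontmatter}

%==========================================================
\section{Introduction.}
%==========================================================

Two questions about the recursive simplex stars (resistars) of Deffuant \cite{Deffuant} are studied here:
\begin{itemize}
\item When a smooth hypersurface is approximated by resistars in the cubes of a grid, do the singularities of the approximation disappear as the grid gets finer?
\item If they do not, how many are there, and what does it cost to remove them?
\end{itemize}

They come from a trade-off left by \cite{Deffuant}. Resistars approximate the boundary $M$ between two classes of points of $\R^d$, and they classify a point in at most $d$ steps. Those defined in cubes (c-resistars) are light, but they are not manifolds when a square of the grid carries four boundary points. Those defined in Kuhn simplices (K-resistars) are always manifolds, but in the 9-dimensional tests of \cite{Deffuant} they need about a hundred times more boundary points. A hyperplane never cuts the four edges of a square, and a smooth hypersurface is almost flat at the scale of a fine grid. One could therefore hope that c-resistars suffice on fine grids. It turns out that this hope is justified in 3 dimensions only.

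Squares with four boundary points are the ambiguous faces of the marching cubes \cite{Nielson}. They are also the simplest of the critical configurations whose absence defines well-composed images \cite{Boutry}. In 3 dimensions, it is known that they can occur for a smooth surface at any resolution \cite{Stelldinger}. Lachaud and Thibert \cite{LachaudThibert} showed that non-manifold places of the digitised surface occur only where the normal is almost parallel to an axis. These results do not give their number.

Mean numbers of configurations on a random grid are studied in stereology. Kiderlen and Rataj \cite{Kiderlen} computed the term of order $\epsilon^{1-d}$, where $\epsilon$ is the step of the grid. Svane \cite{Svane} computed the term of order $\epsilon^{2-d}$, with a remainder $\Oh(\epsilon^{3-d})$ for smooth sets and isotropic grids. On such grids, both terms vanish for a configuration that no hyperplane can produce. For ambiguous squares, these expansions thus give the upper bound $\Oh(\epsilon^{3-d})$ and no lower bound.

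This paper obtains the first non-vanishing term, and then the behaviour of a typical grid. Let $d\geq 3$, let $M$ be smooth, closed and connected, and let the grid be rotated and translated uniformly at random. We call defects the minimal faces of the grid in which the c-resistar is singular. The main results are the following.
\begin{itemize}
\item For $2\leq k\leq d-1$, the mean number of $k$-dimensional defects is $(W_k(M)+o(1))\epsilon^{k+2-d}$, and $W_k(M)>0$ unless $M$ is a round sphere. The 2-dimensional defects are the ambiguous squares, and
\begin{equation}\label{eq:W2}
W_2(M)=\frac{d(d-1)(d-2)}{24\pi}\int_M \E\,|\II_y(u,v)|^3\,dy ,
\end{equation}
where $\II_y$ is the second fundamental form and $(u,v)$ is a uniform orthonormal pair of tangent vectors at $y$.
\item For $d\geq4$, $W_{d-2}(M)$ is invariant under M\"obius transformations. In $\R^4$, a hypersurface and its image by an inversion therefore have, in the limit, the same mean number of ambiguous squares.
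\item If $M$ is not a round sphere, the probability that the c-resistar is not a manifold is of order $\epsilon$ for $d=3$ and stays away from $0$ for $d=4$. It tends to $1$ for $d\geq5$ if the umbilic points have zero area. This last statement follows from a law of large numbers for the defects.
\item Subdividing only cubes which touch a defect gives a resistar which is always a manifold. On average it uses $\Oh(\epsilon^{4-d})$ more boundary points than the c-resistar, which uses of the order of $\epsilon^{1-d}$.
\end{itemize}

Several tools are borrowed. The computation of means starts from the same volume formula as \cite{Kiderlen,Svane}. The law of large numbers reduces to counting lattice points in thin layers, a problem whose variance has been studied for ovals and annuli \cite{Cheng,Colzani}; the version needed here has oscillating weights and no curvature assumption. The conformal behaviour of the trace-free second fundamental form is classical (see \cite{Mondino}). The subdivision uses the pulling operation of polytope theory \cite{Lee}. Local repairs of 3-dimensional images \cite{Gonzalez} and isosurfaces built from convex hulls \cite{Bhaniramka} are other ways to avoid singularities, but they do not produce resistars.

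Section 2 defines the defects and describes their labellings. Section 3 computes their mean number and section 4 their probability. Section 5 removes them, section 6 gives examples and section 7 discusses what remains open.

%==========================================================
\section{Singularities of resistars.}
%==========================================================

Throughout, $d\geq 3$ and $M$ is a compact connected $C^\infty$ hypersurface of $\R^d$ without boundary. Points outside $M$ are labelled $+1$ and points inside are labelled $-1$. The grid is
\[
G=\epsilon R(\Z^d+\tau),
\]
where $R$ is uniform in the orthogonal group $O(d)$, $\tau$ is uniform in $[0,1)^d$, and they are independent. Almost surely no point of $G$ is on $M$, and we only consider such grids. Limits are taken as $\epsilon\to0$, and constants may depend on $d$ and $M$. We use these notations:
\begin{itemize}
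\item $f$ is a smooth function whose sign is the label, which equals the signed distance to $M$ near $M$ and is constant outside a compact set;
\item $n(y)=\nabla f(y)$ is the unit normal at $y\in M$, and $\II_y$ is the restriction of $D^2f(y)$ to the tangent space $T_yM$, seen as a bilinear form or as a symmetric operator. The point $y$ is umbilic if the trace-free part $\II^\circ_y$ is zero;
\item a $k$-frame is a matrix $U$ with $k$ orthonormal columns;
\item PL means piecewise linear.
\end{itemize}

\subsection{Resistars in a polytopal complex.}

Section 5 needs cells other than cubes. Let therefore $\mathcal K$ be a locally finite complex of convex polytopes covering $\R^d$, with vertices labelled $\pm1$. A cell is positive or negative if all its vertices are, and mixed otherwise. A boundary point is chosen in the relative interior of each mixed edge. For a mixed cell $F$, let $\hat F$ be the barycentre of the boundary points of its edges. For any other cell, let $\hat F$ be the barycentre of its vertices.

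\begin{proposition}\label{prop:interior}
For each cell $F$, the point $\hat F$ is in the relative interior of $F$.
\end{proposition}

\textbf{Proof.}
Only mixed cells of dimension at least 2 need an argument. Suppose that all the boundary points of $F$ are in a facet $D$. Then each edge not included in $D$ has equal labels at its ends. Take an affine function which is non-negative on $F$ and vanishes on $F$ exactly in $D$. From each vertex, a path of edges along which this function strictly increases leads to the face where it is maximal. This face is disjoint from $D$ and its graph is connected. Hence all the labels are equal, a contradiction. Therefore $\hat F$ is in no facet. $\square$
\medskip

The simplices $[\hat F_0,\dots,\hat F_j]$, for the chains of cells $F_0\subsetneq\dots\subsetneq F_j$, thus triangulate $\R^d$. For a family $\mathcal C$ of cells, let $\Delta(\mathcal C)$ be the union of the simplices whose chain is in $\mathcal C$.

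\begin{definition}
The resistar of $\mathcal K$ and its two closed sides are
\[
\Sigma=\Delta(\text{mixed cells}),\qquad X_\pm=\Delta(\text{cells having a vertex labelled }\pm1).
\]
\end{definition}

When $\mathcal K$ consists of the cubes of the grid and their faces, $\Sigma$ is the c-resistar approximation of \cite{Deffuant}. Each maximal chain starts with a single vertex, so each $d$-simplex is in exactly one of $X_+$ and $X_-$, and these sets are unions of $d$-simplices. Hence $X_-$ is the closure of the complement of $X_+$, and $X_+\cap X_-=\Sigma$. The same holds within the boundary $\partial F$ of any cell. The topology of these sets depends on the labels only.

\subsection{Defects.}

We use three facts from \cite[chapter 3]{RS}, about compact polyhedra in a closed PL manifold.
\begin{itemize}
\item[(R1)] Let $N$ be a neighbourhood of $P$ which is a compact PL manifold. Assume that $N$ has a triangulation in which $P$ is a full subcomplex, each simplex is a face of a simplex meeting $P$, and $\partial N$ consists of the simplices missing $P$. Then $N$ is a regular neighbourhood of $P$.
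\item[(R2)] Regular neighbourhoods of $P$ exist, are PL homeomorphic to each other and collapse to $P$. If $P$ collapses to $P'$, they are regular neighbourhoods of $P'$. Those of a point are balls.
\item[(R3)] The closure of the complement of a PL $j$-ball in a PL $j$-sphere is a PL $j$-ball.
\end{itemize}

\begin{definition}
For a mixed $k$-dimensional cell $F$, let $L_\pm(F)=X_\pm\cap\partial F$. The cell is regular if $L_+(F)$ is a PL $(k-1)$-ball, and singular otherwise. A defect is a singular cell whose proper mixed faces are all regular. The number of $k$-dimensional defects of the grid is denoted $N_k$.
\end{definition}

By (R3), this definition is unchanged when the two labels are exchanged. Mixed edges are regular, and each singular cell contains a defect.

\begin{proposition}\label{prop:manifold}
The set $X_+$ is a PL manifold with boundary if and only if $\mathcal K$ has no defect. In this case its boundary is $\Sigma$, which is thus a PL manifold of dimension $d-1$.
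\end{proposition}

\textbf{Proof.}
The link of $\hat F$ in $\R^d$ is the join of $\partial F$ with $S_F=\Delta(\text{cells strictly containing }F)$. The set $S_F$ is the link of a simplex in $\R^d$, hence a PL sphere (possibly empty). If $F$ is positive, the link of $\hat F$ in $X_+$ is the whole link. If $F$ is mixed, it is the join of $L_+(F)$ with $S_F$, which is a ball when $F$ is regular. So, without defects, $X_+$ is a PL manifold, and its boundary is its frontier $\Sigma$.

Conversely, $L_+(F)$ is the link in $X_+$ of the simplex given by a saturated chain from the mixed cell $F$ up to a $d$-cell. If $X_+$ is a PL manifold, this link is a ball or a sphere of dimension $\dim F-1$. It is a proper subset of $\partial F$, so it is a ball. $\square$

\begin{definition}
A labelling of the vertices of a cube of dimension $k\geq2$ is tangled if, in each of the $k$ directions, the label increases along some edge and decreases along another. It is antipodal if two opposite vertices have one label and all the others have the other label.
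\end{definition}

Antipodal labellings are the critical configurations of \cite{Boutry}. For a square, being tangled, being antipodal and carrying four boundary points are equivalent, and we then call the square ambiguous.

\begin{proposition}\label{prop:defects}
\begin{itemize}
\item[(a)] A pyramid is never a defect.
\item[(b)] A cube which is a defect is tangled.
\item[(c)] An antipodal cube is a defect. In particular, the 2-dimensional defects of the grid are its ambiguous squares.
\item[(d)] If the grid has an ambiguous square, the c-resistar is not a topological manifold.
\end{itemize}
\end{proposition}

\textbf{Proof.}
Let $F$ be a mixed cell whose proper mixed faces are regular, and let $P(F)$ be the union of its positive faces. The first part of the previous proof, applied in $\partial F$ instead of $\R^d$, shows that $L_+(F)$ is a PL manifold with boundary $\Sigma\cap\partial F$. The subcomplex $P(F)$ is full in it. Each chain of $L_+(F)$ extends to a chain starting with a positive vertex, and the simplices missing $P(F)$ are those of $\Sigma\cap\partial F$. By (R1),
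\begin{equation}\label{eq:regnbhd}
L_+(F)\text{ is a regular neighbourhood of }P(F)\text{ in }\partial F.
\end{equation}
By (R2), $F$ is thus regular as soon as $P(F)$ is related to a point by collapses and inverse collapses within $\partial F$.

(a) Let $F$ be a pyramid. By symmetry, assume that its apex is positive. Then $P(F)$ is the apex or a cone from the apex, and it collapses to a point.

(b) Let $F$ be a cube which is not tangled. Write $F=D\times[0,1]$, so that the label never decreases from $D_0=D\times\{0\}$ to $D_1=D\times\{1\}$. Then $P(F)$ is the union of $P(D_1)$ and of the prism over $P(D_0)$, whose top is in $P(D_1)$. So $P(F)$ collapses to $P(D_1)$. The facet $D_1$ has a positive vertex. If it is positive, $P(D_1)$ is a ball. If it is mixed, $L_+(D_1)$ is a ball, which collapses to $P(D_1)$ by (\ref{eq:regnbhd}) applied to $D_1$ (both sets are the same point if $D_1$ is an edge). Since balls collapse to points, $F$ is regular.

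(c) Assume that the two opposite vertices are positive. A proper face has at most one positive vertex, so it is not tangled. By (b), no proper face is a defect, hence all the proper mixed faces are regular. By (\ref{eq:regnbhd}), $L_+(F)$ collapses to two points and is not a ball.

(d) A saturated chain from the square up to a $d$-cube gives a $(d-2)$-simplex of $\Sigma$ which belongs to exactly four $(d-1)$-simplices. At its interior points, the local homology of $\Sigma$ in degree $d-1$ has rank 3. $\square$

%==========================================================
\section{Mean number of defects when the grid is refined.}
%==========================================================

\subsection{Definition and main properties of the curvature integrals.}

Let $\mathcal P_k$ be the set of the labellings of $\{0,1\}^k$ for which the cube is a defect. We say that a real function on $\{0,1\}^k$ has its signs in $\mathcal P_k$ if it does not vanish and its sign is such a labelling. For $2\leq k\leq d-1$, let
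\[
\gamma_{d,k}=\frac{\Gamma(d/2)}{\pi^{k/2}\,\Gamma((d-k)/2)} .
\]
The first $k$ coordinates of a uniform unit vector of $\R^d$ have the density $\gamma_{d,k}(1-|\beta|^2)^{(d-k-2)/2}$ on the unit ball of $\R^k$.

\begin{definition}
For a symmetric $k\times k$ matrix $H$, let $\Phi_k(H)$ be the Lebesgue measure of the open set
\[
\mathcal A(H)=\left\{(a,b)\in\R\times\R^k:\ s\mapsto a+b\cdot s+\tfrac12 s^THs\ \text{ has its signs in }\mathcal P_k\right\}.
\]
For a symmetric form $A$ on a Euclidean space of dimension $d-1$, let $\varphi_k(A)=\E\,\Phi_k(U^TAU)$, where $U$ is a uniform $k$-frame of this space. Finally, let
\[
W_k(M)=\binom dk\gamma_{d,k}\int_M\varphi_k(\II_y)\,dy .
\]
\end{definition}

\begin{lemma}\label{lem:flat}
Let $h$ be a $C^2$ function on $[0,1]^k$ with $\|D^2h\|\leq\kappa$, whose signs at the vertices form a tangled labelling. Then $|\nabla h|\leq k\kappa$ and $|h|\leq k^{3/2}\kappa$ on the cube. In particular, $h$ is not affine.
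\end{lemma}

\textbf{Proof.}
Each partial derivative takes both signs, so it vanishes somewhere and is bounded by $\sqrt k\kappa$. The function $h$ also vanishes somewhere, which gives the second bound. If $\kappa=0$ then $h=0$, which is excluded. $\square$

\begin{proposition}\label{prop:Phi}
\begin{itemize}
\item[(a)] $\Phi_k$ is finite and continuous, does not depend on the diagonal of $H$, and satisfies $\Phi_k(\lambda H)=|\lambda|^{k+1}\Phi_k(H)$ for $\lambda\in\R$. Hence $\varphi_k(A)$ depends only on the trace-free part of $A$, and vanishes when this part is zero.
\item[(b)] If $A$ is not a multiple of the scalar product, then $\Phi_k(U^TAU)>0$ for almost all $U$.
\item[(c)] $\Phi_2(H)=|H_{12}|^3/6$, and $W_2$ is given by equation (\ref{eq:W2}).
\end{itemize}
\end{proposition}

\textbf{Proof.}
(a) By proposition \ref{prop:defects}(b) and lemma \ref{lem:flat}, $\mathcal A(H)$ is in a ball of radius $\Oh(\|H\|)$. When $H'\to H$, the indicator of $\mathcal A(H')$ tends to that of $\mathcal A(H)$ outside finitely many hyperplanes, which gives the continuity. Since $s_i^2=s_i$, changing the diagonal translates $\mathcal A(H)$. For $\lambda\neq0$, $\mathcal A(\lambda H)=\lambda\mathcal A(H)$, because $\mathcal P_k$ is stable under the exchange of labels.

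(b) For a uniform orthonormal pair $(u,v)$, almost surely $u$ is not an eigenvector of $A$, and then almost surely $A(u,v)\neq0$. Let $H=U^TAU$ and $\sigma,\sigma'\in\{-1,1\}^k$ with $\sigma'\neq\pm\sigma$. The vectors $\sigma+\sigma'$ and $\sigma-\sigma'$ are non-zero and orthogonal, so almost surely
\[
\sigma^TH\sigma-\sigma'^TH\sigma'=A\big(U(\sigma+\sigma'),U(\sigma-\sigma')\big)\neq0 .
\]
Thus $\sigma^TH\sigma$ is maximal at a single pair of opposite vertices. Put $\sigma_i=2s_i-1$. For a suitable constant $t$, the function $\frac18\sigma^TH\sigma-t$ has antipodal signs, and it differs from $\frac12s^THs$ by an affine function. By proposition \ref{prop:defects}(c), the open set $\mathcal A(H)$ is not empty.

(c) Assume $H_{12}>0$, and let $h_{00},h_{10},h_{01},h_{11}$ be the four values of the function. The first three are coordinates of Jacobian 1 on the space of $(a,b)$, and $h_{00}+h_{11}-h_{10}-h_{01}=H_{12}$. The square is ambiguous exactly when $h_{00}$, $-h_{10}$ and $-h_{01}$ are positive with a sum less than $H_{12}$. This simplex has volume $H_{12}^3/6$. Equation (\ref{eq:W2}) follows from $\gamma_{d,2}=(d-2)/(2\pi)$. $\square$

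\subsection{Asymptotic formula and M\"obius invariance.}

\begin{theorem}\label{th:mean}
For small $\epsilon$, $N_d=0$. For $2\leq k\leq d-1$,
\[
\lim_{\epsilon\to0}\ \epsilon^{d-k-2}\,\E N_k=W_k(M).
\]
If $M$ is not a round sphere, $W_k(M)>0$. If $M$ is a round sphere, no grid has a defect. For $d\geq4$, $W_{d-2}(M)=\lim\E N_{d-2}$ is unchanged by any M\"obius transformation which sends no point of $M$ to infinity.
\end{theorem}

\textbf{Proof.}
For a $k$-frame $U$ of $\R^d$, let
\[
A_\epsilon(U)=\{x\in\R^d:\ s\mapsto f(x+\epsilon Us)\text{ has its signs in }\mathcal P_k\}.
\]
If $U$ consists of $k$ columns of $R$, the defects parallel to $U$ correspond to the points of $G\cap A_\epsilon(U)$. Averaging over $\tau$ gives
\begin{equation}\label{eq:volume}
\E N_k=\binom dk\epsilon^{-d}\,\E\operatorname{vol}A_\epsilon(U),
\end{equation}
with $U$ uniform. Lemma \ref{lem:flat}, applied to $s\mapsto f(x+\epsilon Us)$, gives a constant $C$ such that
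\begin{equation}\label{eq:tube}
|f(x)|\leq C\epsilon^2\quad\text{and}\quad|U^T\nabla f(x)|\leq C\epsilon\qquad\text{for all }x\in A_\epsilon(U).
\end{equation}
For $k=d$ and small $\epsilon$, this contradicts $|\nabla f|=1$ near $M$. Hence $N_d=0$.

Let $k\leq d-1$. Write $x=y+\epsilon^2a\,n(y)$ with $y\in M$ and $|a|\leq C$. Then $f(x)=\epsilon^2a$, $\nabla f(x)=n(y)$ and $dx=(1+\Oh(\epsilon^2))\epsilon^2\,da\,dy$. For fixed $y$, put $\beta=U^Tn(y)$ and define the $k$-frame $U_0$ of $T_yM$ by
\[
U=n(y)\beta^T+U_0(I-\beta\beta^T)^{1/2}.
\]
By invariance under the orthogonal group of $T_yM$, $U_0$ is uniform and independent of $\beta$. Put $\beta=\epsilon b$. By (\ref{eq:tube}), only $|b|\leq C$ contributes, and there the density of $b$ is $(1+\Oh(\epsilon^2))\gamma_{d,k}\epsilon^k$. Taylor's formula gives
\[
\epsilon^{-2}f(x+\epsilon Us)=a+b\cdot s+\tfrac12s^T(U_0^T\II_yU_0)s+\Oh(\epsilon).
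\]
For almost all $(a,b)$, the indicator of $x\in A_\epsilon(U)$ therefore tends to that of $(a,b)\in\mathcal A(U_0^T\II_yU_0)$. By dominated convergence, $\epsilon^{-k-2}\E\operatorname{vol}A_\epsilon(U)$ tends to $\gamma_{d,k}\int_M\varphi_k(\II_y)dy$. With (\ref{eq:volume}), this is the stated limit.

If $M$ is not a round sphere, it has a non-empty open set of non-umbilic points, so $W_k(M)>0$ by proposition \ref{prop:Phi}(b). For the sphere of centre $c$ and radius $r$, the label is the sign of $|x-c|^2-r^2$. On the vertices of a cube this function coincides with an affine function, so no face is tangled.

Finally, a M\"obius transformation which multiplies lengths at $y$ by $\lambda$ multiplies the eigenvalues of $\II^\circ_y$ by a common factor $\pm\lambda^{-1}$. It thus multiplies $\varphi_k(\II_y)$ by $\lambda^{-k-1}$ and the area element by $\lambda^{d-1}$. These factors cancel for $k=d-2$. $\square$

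%==========================================================
\section{Probability that the c-resistar is a manifold.}
%==========================================================

A large mean could be due to a few exceptional positions of the grid. This section gives the behaviour of a typical position. For a $k$-frame $U$ of $\R^d$, the contour of $M$ in direction $U$ is
\[
\Gamma_U=\{y\in M:\ U^Tn(y)=0\},
\]
and for $y\in\Gamma_U$ we put $H_y=U^T\II_yU$. For almost all $U$, $\Gamma_U$ is a compact manifold of dimension $d-k-1$ on which $\II_yU$ has rank $k$ (lemma \ref{lem:generic}). With $dy$ its volume element, we then define
\[
d\mu_U=\frac{dy}{\sqrt{\det(U^T\II_y^2U)}},\qquad w_k(U)=\int_{\Gamma_U}\Phi_k(H_y)\,d\mu_U<\infty .
\]
For $I\subset\{1,\dots,d\}$, let $R_I$ be the frame formed by the corresponding columns of $R$.

\begin{theorem}\label{th:lln}
Assume that $M$ is not a round sphere, and let $2\leq k\leq d-1$.
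\begin{itemize}
\item[(a)] If $k=d-1$, then $0<\liminf\epsilon^{-1}\Prob(N_k>0)\leq\limsup\epsilon^{-1}\Prob(N_k>0)\leq W_k(M)$.
\item[(b)] If $k=d-2$, then $0<\liminf\Prob(N_k>0)\leq\limsup\Prob(N_k>0)\leq W_k(M)$.
\item[(c)] If $k\leq d-3$, then, in probability,
\[
\epsilon^{d-k-2}N_k\longrightarrow\sum_{|I|=k}w_k(R_I).
\]
The limit is positive with positive probability. It is almost surely positive if the umbilic points of $M$ have zero area.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:proba}
Let $p_\epsilon$ be the probability that the c-resistar approximation of $M$ is not a topological manifold. If $M$ is a round sphere, $p_\epsilon=0$. Otherwise:
\begin{itemize}
\item for $d=3$, $0<\liminf p_\epsilon/\epsilon\leq\limsup p_\epsilon/\epsilon\leq W_2(M)$;
\item for $d=4$, $0<\liminf p_\epsilon\leq\limsup p_\epsilon\leq W_2(M)$;
\item for $d\geq5$, $\liminf p_\epsilon>0$, and $p_\epsilon\to1$ if the umbilic points of $M$ have zero area, in particular if $M$ is real analytic.
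\end{itemize}
\end{theorem}

From now on $m=d-k$. Once the direction $U$ of the faces is fixed, the grid can still turn in the $m$ orthogonal directions, and this rotation controls the variance. Subsection \ref{sec:lemmas} gives two lemmas, subsection \ref{sec:local} counts the defects near one point of the contour, and subsection \ref{sec:end} completes the proofs.

\subsection{Lemmas.}\label{sec:lemmas}

A point $y\in\Gamma_U$ is called active if $\det H_y\neq0$ and $\Phi_k(H_y)>0$. Active points form an open subset of $\Gamma_U$, and they are not umbilic.

\begin{lemma}\label{lem:generic}
Almost all $k$-frames $U$ have the following properties.
\begin{itemize}
\item[(a)] $0$ is a regular value of $y\mapsto U^Tn(y)$ on $M$. Equivalently, $\II_yU$ has rank $k$ on $\Gamma_U$.
\item[(b)] $\det H_y\neq0$ almost everywhere on $\Gamma_U$.
\item[(c)] If $m\geq2$, then for each $\xi\in\Z^k\setminus\{0\}$, the function $y\mapsto U\xi\cdot y$ on $\Gamma_U$ has a non-zero differential at almost all active points.
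\end{itemize}
Moreover, if $M$ is not a round sphere, $\Gamma_U$ has an active point with positive probability. This probability is $1$ if the umbilic points have zero area.
\end{lemma}

\textbf{Proof.}
The set $Z=\{(y,U):U^Tn(y)=0\}$ is the bundle of tangent $k$-frames of $M$. It is a regular level set, as is seen by turning each column of $U$ towards $n(y)$. The differential of $y\mapsto U^Tn(y)$ is $U^T\II_y$, and it is onto exactly when the projection $(y,U)\mapsto U$ of $Z$ is a submersion at $(y,U)$. Sard's theorem gives (a).

Where this projection is a submersion, a null subset of $Z$ meets almost all fibres in null sets, by Fubini's theorem. For (b) and (c), it is therefore enough to fix $y$ such that $\II_y$ has rank at least $k$, and to check the property for almost all frames $U$ of $T_yM$.

The polynomial $V\mapsto\det(V^T\II_yV)$, on $k$-tuples $V$ of tangent vectors, is not identically zero. A Gaussian $k$-tuple spans a uniform subspace, and (b) follows.

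For (c), let $y$ be non-umbilic, $E$ the span of $U$ and $u=U\xi/|\xi|$. The tangent space of $\Gamma_U$ is the orthogonal complement of $\II_yE$ in $T_yM$, so the differential vanishes if and only if $u\in\II_yE$. The vector $u$ is uniform. If $\II_y$ is singular, $u$ is almost surely outside its range. Otherwise, $\II_y^{-1}u$ almost surely has a non-zero component orthogonal to $u$. Given $u$, the space $E\cap u^\perp$ is a uniform subspace of dimension $k-1<d-2$ of $T_yM\cap u^\perp$. It contains this component with probability 0, which proves (c).

The set of the points where $\II_y$ is definite is open, and it contains the points of $M$ farthest from the origin. Suppose that all its points are umbilic. Then the curvature is a non-zero constant on each of its components. Such a component is thus also closed, and $M$ is a round sphere. Otherwise, proposition \ref{prop:Phi}(b) gives a pair $(y,U)\in Z$ with $y$ active. These pairs form an open set on which the projection is a submersion, so their projection has positive measure.

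Assume finally that the umbilic points have zero area. Let $U$ be the first $k$ columns of $R$ and $\nu$ its last column. Almost surely, $\nu$ is a regular value of $n$ and is not the normal at an umbilic point. At a point $y$ maximising $\nu\cdot y$ on $M$, we then have $n(y)=\nu$, and $\II_y$ is definite and not scalar. Given $\nu$, the frame $U$ is uniform in $T_yM$. So $y$ is almost surely active, by proposition \ref{prop:Phi}(b). $\square$
\medskip

The next lemma uses the classical bound on the number of lattice points in a ball \cite{Kratzel}. For $m\geq2$, the difference $\Theta(t)$ between the number of points of $\Z^m$ in the closed ball of centre $0$ and radius $t$ and the volume of this ball is $\Oh(t^{m-2+2/(m+1)})$. Hence
\begin{equation}\label{eq:landau}
\Theta(t)=\Oh(t^{m-4/3})\qquad(t\geq1/2).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $m\geq2$ and $\Lambda=\epsilon Q(\Z^m+\tau'')$, with $Q\in O(m)$ and $\tau''\in[0,1)^m$ uniform and independent. Let $g$ be smooth near $z_0\in\R^m$, with $g(z_0)=0$ and $|\nabla g|=1$. Each small enough ball $B$ of centre $z_0$ has the following property. Let $u(z,a)$ be a smooth real function supported in $B\times[-C,C]$, with $|u|\leq C$ and $|\nabla_zu|\leq C/\epsilon$, and let $h(z)=u(z,g(z)/\epsilon^2)$. Then
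\[
\Var\Big(\epsilon^{m-2}\sum_{z\in\Lambda}h(z)\Big)=\Oh(\epsilon^{m-2}+\epsilon^{1/3}),
\]
with a constant depending only on $g$, $B$ and $C$.
\end{lemma}

\textbf{Proof.}
Let $\rho$ be the radius of $B$. Let $I(z,r)$ be the mean of $h(z+r\omega)$ over the unit vectors $\omega$, and let $K(r)=\int h(z)I(z,r)\,dz$. Averaging over $\tau''$ and then over $Q$, the second moment of $\sum h(z)$ is $\epsilon^{-m}\sum_{w\in\Z^m}K(\epsilon|w|)$. The square of its mean is $\epsilon^{-2m}(\int h)^2=\epsilon^{-m}\int K(\epsilon|w|)\,dw$. The variance to bound is therefore
\begin{equation}\label{eq:variance}
\epsilon^{m-4}\Big(\sum_{w\in\Z^m}K(\epsilon|w|)-\int_{\R^m}K(\epsilon|w|)\,dw\Big).
\end{equation}
We have $\int|h|=\Oh(\epsilon^2)$, so $K=\Oh(\epsilon^2)$, and the region $|w|\leq1/2$ contributes $\Oh(\epsilon^{m-2})$. Moreover $K(r)=0$ for $r\geq2\rho$.

For $z\in B$ and $0\leq r\leq2\rho$, write $g(z+r\omega)=g(z)+rs$, where
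\[
s=\int_0^1\nabla g(z+tr\omega)\cdot\omega\,dt .
\]
Let $\nu=\nabla g(z_0)$ and $\omega=\alpha\nu+\sqrt{1-\alpha^2}\,\omega'$, with $\omega'$ in the unit sphere $S^{m-2}$ of $\nu^\perp$. The function $s$ is smooth in $(z,r,\omega)$ and equals $\alpha$ for $(z,r)=(z_0,0)$. If $\rho$ is small, then $|s-\alpha|\leq1/8$ everywhere, and $\partial s/\partial\alpha\geq1/2$ for $|\alpha|\leq1/2$. The band $|s|\leq1/4$ of the sphere is then parametrised as $\omega=\Omega(z,r,\omega',s)$, and the uniform probability measure reads $J(z,r,\omega',s)\,d\omega'ds$ on it. The functions $\Omega$ and $J$ and their derivatives in $r$ and $s$ are bounded.

Assume $h(z)\neq0$ and $\epsilon/2\leq r\leq2\rho$. Substitute $s=(\epsilon^2a-g(z))/r$ with $|a|\leq C$. Then $|s|\leq4C\epsilon$, so that for small $\epsilon$
\[
I(z,r)=\frac{\epsilon^2}{r}\int_{S^{m-2}}\int_{-C}^Cu(z+r\Omega,a)\,J\,da\,d\omega'.
\]
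At fixed $a$, $\partial s/\partial r=-s/r$ is bounded. Thus $I=\Oh(\epsilon^2/r)$ and $\partial I/\partial r=\Oh(\epsilon^2/r^2+\epsilon/r)=\Oh(\epsilon/r)$. It follows that $K(\epsilon/2)=\Oh(\epsilon^3)$ and $K'(r)=\Oh(\epsilon^3/r)$ for $r\geq\epsilon/2$. By (\ref{eq:landau}), the contribution of $|w|>1/2$ to the bracket in (\ref{eq:variance}) is
\[
\int_{1/2}^\infty K(\epsilon t)\,d\Theta(t)=-K(\epsilon/2)\Theta(1/2)-\int_{1/2}^{2\rho/\epsilon}\epsilon K'(\epsilon t)\Theta(t)\,dt=\Oh(\epsilon^{3-m+4/3}).
\]
Multiplied by $\epsilon^{m-4}$, this is $\Oh(\epsilon^{1/3})$. $\square$

\subsection{Counting near an active point.}\label{sec:local}

Let $U=R_I$ for a fixed $I$ of size $k$. We condition on $U$ and assume properties (a) to (c) of lemma \ref{lem:generic}. The symbols $\E_U$, $\Var_U$ and $\Prob_U$ refer to this conditioning, and constants may now depend on $U$. Take orthonormal coordinates $x=(p,z)\in\R^k\times\R^m$ with $p=U^Tx$. Then
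\[
G=\epsilon(\Z^k+\tau')\times\Lambda,
\]
where $\Lambda=\epsilon Q(\Z^m+\tau'')$, and $\tau'$, $\tau''$ and $Q$ are uniform and independent.

Let $(p_0,z_0)$ be an active point. The matrix $\partial_p^2f$ is invertible at this point. So, nearby, the equation $\partial_pf(p,z)=0$ has a unique solution $p=c(z)$, and $c$ is smooth. Put
\[
g(z)=f(c(z),z),\qquad H(z)=\partial^2_pf(c(z),z).
\]
Since $|\nabla f|=1$, we have $|\nabla g|=1$. Locally, $\Gamma_U$ is the graph of $c$ over $\{g=0\}$. We call chart a product $V=B'\times B$ of open balls around $p_0$ and $z_0$ such that:
\begin{itemize}
\item these statements hold near $\overline V$, and $c(\overline B)\subset B'$;
\item $H(z)$ is invertible and $\Phi_k(H(z))>0$ on $\overline B$;
\item $|p-c(z)|=\Oh(|\partial_pf(p,z)|)$ on $V$;
\item lemma \ref{lem:layer} applies to $B$ if $m\geq2$.
\end{itemize}
All these conditions hold if $B'$, and then $B$, are small enough. We use the rescaled variables
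\[
a=g(z)/\epsilon^2,\qquad q=(p-c(z))/\epsilon .
\]
By (\ref{eq:tube}), $q$ and then $a$ are bounded on $A_\epsilon(U)\cap V$. For bounded $(a,q)$,
\begin{equation}\label{eq:model}
\epsilon^{-2}f(x+\epsilon Us)=a+\tfrac12(q+s)^TH(z)(q+s)+\Oh(\epsilon).
\end{equation}
Let $\mathcal D$ be the set of the $(z,a,q)\in B\times\R\times\R^k$ for which the main term of (\ref{eq:model}) has its signs in $\mathcal P_k$. Its slice above $z$ is mapped onto $\mathcal A(H(z))$ by the bijection $(a,q)\mapsto(a+\frac12q^TH(z)q,H(z)q)$. So $\mathcal D$ is open and bounded, and all its slices are non-empty.

Let $d\zeta$ be the area element of $\{g=0\}$ (the counting measure if $m=1$). We can write $z=\zeta+\epsilon^2a\nabla g(\zeta)$ with $g(\zeta)=0$, and then
\begin{equation}\label{eq:jacobian}
dz=(1+\Oh(\epsilon^2))\,\epsilon^2\,d\zeta\,da,\qquad dp=\epsilon^k\,dq.
\end{equation}
For a smooth function $\psi$ with compact support in $B\times\R\times\R^k$, define
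\[
Y(\psi)=\sum_{x\in G}\psi(z,a,q),\qquad \langle\psi\rangle=\int\psi(\zeta,a,q)\,d\zeta\,da\,dq .
\]

\begin{proposition}\label{prop:local}
For $m\geq1$, $\epsilon^{m-2}\E_UY(\psi)\to\langle\psi\rangle$. For $m\geq2$,
\[
\Var_U\big(\epsilon^{m-2}Y(\psi)\big)=\Oh(\epsilon^{m-2})+o(1).
\]
\end{proposition}

\textbf{Proof.}
The mean of $Y(\psi)$ is $\epsilon^{-d}\int\psi(z,a,q)\,dx$, and the first statement follows from (\ref{eq:jacobian}).

Let $m\geq 2$ and $\psi^\sharp(z,a,\theta)=\sum_{j\in\Z^k}\psi(z,a,\theta+j)$. Then
\[
Y(\psi)=\sum_{z\in\Lambda}u(z,g(z)/\epsilon^2),\qquad u(z,a)=\psi^\sharp(z,a,\tau'-c(z)/\epsilon).
\]
Lemma \ref{lem:layer} bounds the variance given $\tau'$, uniformly in $\tau'$. It remains to show that the mean given $\tau'$ converges uniformly to a constant. Replacing $z$ by $\zeta$ changes $u$ by $\Oh(\epsilon)$, so
\[
\epsilon^{m-2}\,\E_U[Y(\psi)\mid\tau']=\int\psi^\sharp(\zeta,a,\tau'-c(\zeta)/\epsilon)\,d\zeta\,da+\Oh(\epsilon).
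\]
Expand $\psi^\sharp$ in a Fourier series in $\theta$. The suprema of its coefficients are summable. The frequency $0$ gives $\langle\psi\rangle$. A frequency $\xi\neq0$ gives a factor of modulus 1 times the integral of a fixed bounded function of $\zeta$ against $\exp(-2\pi i\,\xi\cdot c(\zeta)/\epsilon)$. By lemma \ref{lem:generic}(c), the function $\zeta\mapsto\xi\cdot c(\zeta)$ has a non-zero differential almost everywhere. The image of $d\zeta$ under this function is therefore absolutely continuous, and the integral tends to 0 by the Riemann--Lebesgue lemma. $\square$

\subsection{End of the proofs.}\label{sec:end}

Let $N^U$ be the number of points of $G\cap A_\epsilon(U)$, so that $N_k=\sum_{|I|=k}N^{R_I}$.
\medskip

\textbf{Proof of theorem \ref{th:lln}, (a) and (b).}
The upper bounds follow from theorem \ref{th:mean}. For the lower bounds, let $U$ be such that $\Gamma_U$ has an active point, and take a chart at this point. Choose $\psi$ with compact support in $\mathcal D$, such that $0\leq\psi\leq1$ and $\langle\psi\rangle>0$. By (\ref{eq:model}), $Y(\psi)\leq N^U$ for small $\epsilon$.

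If $m=1$, the support of $\psi$ confines $z$ to an interval of length $\Oh(\epsilon^2)$, which contains at most one point of $\Lambda$. So $Y(\psi)$ is bounded. Its mean is equivalent to $\epsilon\langle\psi\rangle$, hence $\liminf\epsilon^{-1}\Prob_U(N^U>0)>0$.

If $m=2$, the mean of $Y(\psi)$ tends to $\langle\psi\rangle$ and its variance is bounded. The inequality $\Prob_U(Y(\psi)>0)\geq(\E_UY(\psi))^2/\E_U[Y(\psi)^2]$ gives $\liminf\Prob_U(N^U>0)>0$.

By lemma \ref{lem:generic}, these frames $U$ have positive probability, and Fatou's lemma concludes. $\square$
\medskip

\textbf{Proof of theorem \ref{th:lln}, (c).}
Here $m\geq3$. For a continuous function $\chi$, let $N(\chi)$ be the sum of its values on $G\cap A_\epsilon(U)$. We first show that
\begin{equation}\label{eq:weighted}
\epsilon^{m-2}\E_UN(\chi)=\epsilon^{-k-2}\int_{A_\epsilon(U)}\chi\ \longrightarrow\ \int_{\Gamma_U}\chi\,\Phi_k(H_y)\,d\mu_U .
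\end{equation}
The map $\Psi=(f,U^T\nabla f)$ vanishes exactly on $\Gamma_U$. There, the gradients of its components are $n(y)$ and the columns of $\II_yU$, whose Gram determinant is $\det(U^T\II_y^2U)>0$. So $\Psi$ and the nearest point $y\in\Gamma_U$ are coordinates near $\Gamma_U$, in which $dx=d\mu_U\,d\Psi$ along $\Gamma_U$. Put $\Psi=(\epsilon^2a',\epsilon b)$. By (\ref{eq:tube}), for small $\epsilon$ these coordinates cover $A_\epsilon(U)$, and $(a',b)$ is bounded on this set. Moreover
\[
\epsilon^{-2}f(x+\epsilon Us)=a'+b\cdot s+\tfrac12s^TH_ys+\Oh(\epsilon).
\]
Dominated convergence gives (\ref{eq:weighted}).

Next, let $\chi$ have compact support in a chart. By (\ref{eq:model}), (\ref{eq:jacobian}) and dominated convergence,
\begin{align*}
\epsilon^{m-2}\E_U|N(\chi)-Y(\psi)|&\leq\epsilon^{-k-2}\int\big|\chi(x)1_{A_\epsilon(U)}(x)-\psi(z,a,q)\big|\,dx\\
&\longrightarrow\int\big|\chi(c(\zeta),\zeta)1_{\mathcal D}(\zeta,a,q)-\psi(\zeta,a,q)\big|\,d\zeta\,da\,dq .
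\end{align*}
The last integral can be made arbitrarily small by the choice of $\psi$. By proposition \ref{prop:local}, the variance of $\epsilon^{m-2}Y(\psi)$ tends to 0. Therefore
\begin{equation}\label{eq:concentration}
\epsilon^{m-2}\,\E_U\big|N(\chi)-\E_UN(\chi)\big|\longrightarrow0 .
\end{equation}

By lemma \ref{lem:generic}(b), the finite measure $\Phi_k(H_y)d\mu_U$ is carried by the active points. Given $\eta>0$, a partition of unity provides continuous functions $\chi_1,\dots,\chi_l\geq0$, each with compact support in a chart, such that $\chi_0=1-\sum_{j\geq1}\chi_j$ is non-negative and has an integral less than $\eta$ for this measure. Applying (\ref{eq:concentration}) to $\chi_1,\dots,\chi_l$ and (\ref{eq:weighted}) to $\chi_0$ gives
\[
\limsup\epsilon^{m-2}\,\E_U|N^U-\E_UN^U|\leq2\eta .
\]
With (\ref{eq:weighted}) for $\chi=1$, we get $\E_U|\epsilon^{m-2}N^U-w_k(U)|\to0$ for almost all $U$. This implies convergence in probability without conditioning, and we sum over $I$. Finally $w_k(U)>0$ whenever $\Gamma_U$ has an active point, so lemma \ref{lem:generic} gives the statements on positivity. $\square$
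\medskip

\textbf{Proof of theorem \ref{th:proba}.}
By propositions \ref{prop:manifold} and \ref{prop:defects},
\[
\Prob(N_2>0)\leq p_\epsilon\leq\sum_{k=2}^d\E N_k .
\]
Theorem \ref{th:mean} gives the upper bounds and the case of the sphere. Theorem \ref{th:lln} with $k=2$ gives the lower bounds. If $M$ is analytic and is not a round sphere, $|\II^\circ|^2$ is a non-zero analytic function, so its zeros have zero area. $\square$

%==========================================================
\section{Manifold approximation by pulling the defects.}
%==========================================================

Defects thus persist from 4 dimensions on, but they are rare compared with boundary points. This suggests subdividing the grid only around them.

Pulling a vertex $v$ of a polytopal complex replaces each cell $F$ containing $v$ by the pyramids of apex $v$ over the faces of $F$ which do not contain $v$. The result is a polytopal subdivision with the same vertices \cite{Lee}.

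\begin{definition}
Choose one vertex in each defect of the grid, pull these vertices in any order, and compute a boundary point on each new mixed edge. The p-resistar is the resistar of the complex so obtained.
\end{definition}

\begin{theorem}\label{th:pull}
For every grid, the p-resistar is a PL manifold of dimension $d-1$ (or is empty). It coincides with the c-resistar in each cube without a pulled vertex, and it has at most $3^d\sum_kN_k$ additional boundary points. On the random grid, the mean ratio of the number of additional boundary points to the number of boundary points of the c-resistar is $\Oh(\epsilon^3)$. If all the boundary points are within $\Oh(\epsilon^2)$ of $M$, the Hausdorff distance between the p-resistar and $M$ is $\Oh(\epsilon^2)$.
\end{theorem}

\textbf{Proof.}
Just after $v$ is pulled, each cell of positive dimension containing $v$ is a pyramid, and each other cell existed before. By induction, each cell of positive dimension of the final complex is a pyramid or a face of the grid without a pulled vertex. The first kind is not a defect by proposition \ref{prop:defects}(a), and the second kind is not a defect by the choice of the pulled vertices. Proposition \ref{prop:manifold} shows that the p-resistar is a manifold.

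Cubes without a pulled vertex are unchanged. Each new edge joins a pulled vertex to another vertex of a cube containing it, which gives the bound $3^d\sum_kN_k$. Its mean is $\Oh(\epsilon^{4-d})$ by theorem \ref{th:mean}. For small $\epsilon$, each grid line meeting a fixed closed ball inside $M$ carries a boundary point. The c-resistar thus has at least a constant times $\epsilon^{1-d}$ boundary points, and the bound on the ratio follows.

A point of the p-resistar is a convex combination of boundary points of one cube. Since $D^2f$ is bounded, $f=\Oh(\epsilon^2)$ at this point, which is therefore within $\Oh(\epsilon^2)$ of $M$. Conversely, let $y\in M$. For small $\epsilon$, the points $y\pm2\sqrt d\,\epsilon\,n(y)$ are in cubes which miss $M$, so they are in $X_\pm$. The segment between them meets $X_+\cap X_-=\Sigma$ at a point $x$, and $|x-y|=|f(x)|=\Oh(\epsilon^2)$. $\square$
\medskip

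There is no need to recognise PL balls in practice. One may pull a vertex of every tangled face, and this test uses only the labels. The result is still a manifold, and the mean number of tangled faces is still $\Oh(\epsilon^{4-d})$, because the proof of theorem \ref{th:mean} applies to the set of all tangled labellings.

The classification algorithm of \cite{Deffuant} also carries over. In a mixed cell $F$, the set $X_\pm\cap F$ is the cone of apex $\hat F$ over $L_\pm(F)$. A point $x\neq\hat F$ thus has the same class as the point where the ray from $\hat F$ through $x$ leaves $F$. Once the cell containing $x$ is known, at most $d$ such projections are needed.

%==========================================================
\section{Examples.}
%==========================================================

\subsection{Explicit values.}

For $d=3$, let $\kappa_1,\kappa_2$ be the principal curvatures. Then $|\II(u,v)|=\frac12|(\kappa_1-\kappa_2)\sin2\theta|$ with $\theta$ uniform, and equation (\ref{eq:W2}) gives
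\[
\E N_2=\frac{\epsilon}{24\pi^2}\int_M|\kappa_1-\kappa_2|^3\,dy+o(\epsilon).
\]
This is also the mean number of ambiguous faces met by the usual marching cubes.

For $d=4$, let $M$ be the tube of radius $\rho<1$ around a unit circle. Its principal curvatures are $1/\rho$ (twice) and $t/(1+\rho t)$, with $t\in[-1,1]$, and the area corresponding to $dt$ is $4\pi^2\rho^2(1+\rho t)\,dt$. Here $|\II(u,v)|$ is the difference of the two curvatures times $|x_1x_2|$, with $x$ uniform on the unit sphere of $\R^3$. Since $\E|x_1x_2|^3=8/(105\pi)$,
\[
\lim_{\epsilon\to0}\E N_2=\frac{64}{105\,\rho(1-\rho^2)}\geq\frac{32\sqrt3}{35}\approx1.58 .
\]
In contrast, $W_2(M)<1$ if $M$ is $C^2$-close to a round sphere of $\R^4$. If such an $M$ is not itself round, theorem \ref{th:proba} shows that $p_\epsilon$ stays away from both 0 and 1.

For $d\geq5$, the limit $p_\epsilon\to1$ needs some hypothesis on the umbilic points. Let $M$ be a round sphere modified on a small closed patch, whose normals stay in a small cap. With positive probability, no vector of this cap is orthogonal to a column of $R$. For such an $R$ and small $\epsilon$, (\ref{eq:tube}) excludes defects near the patch, and the spherical part has none. Hence $\limsup p_\epsilon<1$.

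\subsection{A topological lower bound in 4 dimensions.}

The following argument is the method of Chern and Lashof \cite{ChernLashof}, which \cite{Onti} applies to other curvature integrals.

\begin{proposition}
If $d=4$ and $M$ has Heegaard genus $g_M$, then
\[
\lim_{\epsilon\to0}\E N_2\geq\frac{27\pi}{2\cdot15^{3/2}}\,g_M\geq0.73\,g_M .
\]
\end{proposition}

\textbf{Proof.}
Let $M'$ be the set where $\II$ is non-singular and indefinite. Almost all height functions are Morse functions on $M$. Each of them has at least $g_M$ critical points of index 1 and at least $g_M$ of index 2, and these points are in $M'$. The critical points of the height in direction $\nu$ are those where $n=\pm\nu$, and the unit sphere has volume $2\pi^2$. The area formula thus gives $\int_{M'}|\det\II|\geq2\pi^2g_M$.

At a point of $M'$, the eigenvalues are, up to a common sign, $\lambda_1,\lambda_2,-t$ with $\lambda_1,\lambda_2,t>0$. With $\lambda=(\lambda_1+\lambda_2)/2$, we have $|\II^\circ|^2\geq\frac23(\lambda+t)^2$ and $|\det\II|\leq\lambda^2t\leq\frac4{27}(\lambda+t)^3$. Since $\E[\II(u,v)^2]=|\II^\circ|^2/10$, Jensen's inequality gives
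\[
\E|\II(u,v)|^3\geq15^{-3/2}(\lambda+t)^3\geq\tfrac{27}{4}\,15^{-3/2}\,|\det\II| .
\]
The constant of equation (\ref{eq:W2}) is $1/\pi$ for $d=4$, and the result follows. $\square$

%==========================================================
\section{Discussion - conclusion}
%==========================================================

Refining a randomly placed grid removes the singularities of c-resistars with high probability in 3 dimensions. From 5 dimensions on it multiplies them, at least when the umbilic points have zero area. Dimension 4 is critical, and there the mean number of ambiguous squares converges to a M\"obius invariant energy, although the grid has no conformal symmetry. The concern which led to K-resistars in \cite{Deffuant} is thus well founded in high dimensions. However, for a smooth hypersurface and a fine grid, theorem \ref{th:pull} shows that a vanishing proportion of additional boundary points is enough to answer it.

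The proofs of theorems \ref{th:mean} and \ref{th:lln} use three properties of $\mathcal P_k$: its labellings are tangled, it is stable under the exchange of labels, and it contains the antipodal labellings. They therefore also count the critical configurations of digital topology, with the corresponding constants, and theorem \ref{th:proba} holds as well for the probability that the digitised set is not well-composed.

The asymptotic results concern a fixed dimension and a random grid. They do not say how small $\epsilon$ must be as $d$ grows, and a prescribed sequence of grids may behave differently. In the critical case $k=d-2$, we have not proved that $N_k$ has a limit law. In particular, we do not know whether $p_\epsilon$ converges in 4 dimensions, nor whether it stays away from 1 when $W_2(M)\geq1$.

\begin{thebibliography}{99}

\bibitem{Deffuant} G. Deffuant, Recursive simplex stars, arXiv:1707.08373 (2017).

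\bibitem{Nielson} G. M. Nielson, B. Hamann, The asymptotic decider: resolving the ambiguity in marching cubes, in: Proc. IEEE Visualization, 1991, pp. 83--91.

\bibitem{Boutry} N. Boutry, T. G\'eraud, L. Najman, A tutorial on well-composedness, J. Math. Imaging Vision 60 (2018) 443--478.

\bibitem{Stelldinger} P. Stelldinger, L. J. Latecki, M. Siqueira, Topological equivalence between a 3D object and the reconstruction of its digital image, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 126--140.

\bibitem{LachaudThibert} J.-O. Lachaud, B. Thibert, Properties of Gauss digitized shapes and digital surface integration, J. Math. Imaging Vision 54 (2016) 162--180.

\bibitem{Kiderlen} M. Kiderlen, J. Rataj, On infinitesimal increase of volumes of morphological transforms, Mathematika 53 (2006) 103--127.

\bibitem{Svane} A. M. Svane, Local digital algorithms for estimating the integrated mean curvature of $r$-regular sets, arXiv:1309.3845 (2013).

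\bibitem{Cheng} Z. Cheng, J. L. Lebowitz, P. Major, On the number of lattice points between two enlarged and randomly shifted copies of an oval, Probab. Theory Related Fields 100 (1994) 253--268.

\bibitem{Colzani} L. Colzani, B. Gariboldi, G. Gigante, Variance of lattice point counting in thin annuli, J. Geom. Anal. 31 (2021).

\bibitem{Mondino} A. Mondino, H. T. Nguyen, Global conformal invariants of submanifolds, arXiv:1501.07527 (2015).

\bibitem{Lee} C. W. Lee, Regular triangulations of convex polytopes, in: Applied Geometry and Discrete Mathematics, DIMACS Series 4, AMS, 1991, pp. 443--456.

\bibitem{Gonzalez} R. Gonzalez-Diaz, M.-J. Jimenez, B. Medrano, 3D well-composed polyhedral complexes, arXiv:1403.2980 (2014).

\bibitem{Bhaniramka} P. Bhaniramka, R. Wenger, R. Crawfis, Isosurface construction in any dimension using convex hulls, IEEE Trans. Vis. Comput. Graph. 10 (2004) 130--141.

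\bibitem{RS} C. P. Rourke, B. J. Sanderson, Introduction to Piecewise-Linear Topology, Springer, 1972.

\bibitem{Kratzel} E. Kr\"atzel, Lattice Points, Kluwer, 1988.

\bibitem{ChernLashof} S.-S. Chern, R. K. Lashof, On the total curvature of immersed manifolds, Amer. J. Math. 79 (1957) 306--318.

\bibitem{Onti} C.-R. Onti, T. Vlachos, Topological obstructions for submanifolds in low codimension, arXiv:1701.05025 (2017).

\end{thebibliography}

\end{document}
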